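# Training Error at Singularities of Deep Perceptrons with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When a perceptron has more hidden units than the true network, the truth lies at a singularity. The amount of overfitting there decides which model selection criteria are valid. We study it for deep networks with unbounded weights, Gaussian noise and bounded inputs having a density. Take any o-minimal model with $W$ parameters, and almost any truth in a regular o-minimal family with $W_0\le W$ parameters. The maximal log likelihood ratio from $T$ examples is then at most $(W-W_0/2+o(1))\log T$. For tanh perceptrons with at least two hidden layers we prove a lower bound, under explicit conditions on the widths, which shows that this coefficient is asymptotically sharp for suitable large networks. If the lower layers hold most of the weights, two spare units in the last hidden layer raise the ratio from $O_p(1)$ to about $(W_0/2)\log T$. Hence no multiple of the MDL penalty is consistent for all architectures. A nondecreasing penalty $\gamma(W)\log T$ must grow quadratically in $W$, and a quadratic one suffices for almost every truth among finitely many candidates of distinct sizes.

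## 1 Introduction

A perceptron is usually trained without knowing how many hidden units it needs. The weights of an unneeded unit cannot be identified, so the true network is a singular point of the neuromanifold. AIC and MDL (or BIC) [2, 3] are derived at regular points, and Hagiwara, Toda and Usui [4] noticed that this makes their use for perceptrons doubtful. Amari, Park and Ozeki [1], following Hartigan [5], expressed the errors of the maximum likelihood estimator (mle) at a singularity through a Gaussian random field. They treated a cone and a single hidden unit of known gain. Their larger aim was a criterion for choosing the number of hidden units.

Much has since been learned about one hidden layer. Rynkiewicz [6] proved that, for bounded weights and under regularity conditions, the likelihood ratio is tight and BIC is consistent. Fukumizu [7] proved that, for unbounded weights, two redundant units make the log likelihood ratio grow at least like $\log T$; see also [8]. The idea, which we also use, is that two steep units form a narrow bump that fits the noise at a few examples. The Bayesian theory of Watanabe [9], and the criterion of Drton and Plummer [10] based on it, concern compact parameter sets. We know of no published result on the coefficient of $\log T$ for deep networks.

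The present paper shows that depth introduces a new effect. A bump in the last hidden layer lies along a level surface of the lower layers. The data fix the true lower weights only to accuracy $T^{-1/2}$, and about $T^{1/2}$ examples lie that close to the surface. Each lower weight can therefore steer the surface onto one more noisy example, which gains $\frac12\log T$ at bounded cost. Two spare units thus overfit with the weights of all the layers below them.

Theorem 1 is an upper bound for all models definable in an o-minimal structure. Theorem 2 is the lower bound for deep tanh perceptrons, under condition (A) below. Theorem 3 finds the order of growth in $W$ that a logarithmic penalty needs. All results on perceptrons hold for almost every true network.

## 2 Neuromanifold of deep perceptrons

Consider a perceptron with input $x\in\mathbb R^d$ and $L$ hidden layers of widths $h_1,\dots,h_L$, and put $h_0=d$. Hidden unit $j$ emits $o_j=\tanh z_j$, where $z_j$ is an affine function of the outputs of the preceding layer. The response is

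$$y=f(x;\theta)+n,\qquad f(x;\theta)=v_0+\sum_{j\in\text{layer }L}v_jo_j,\qquad n\sim N(0,1).$$

The vector $\theta$ of all weights and biases ranges over the whole of $\mathbb R^W$. The input distribution $q$ has compact support and a density, which is bounded below on some open ball.

The true function $f_0=f^0(\cdot\,;\tau)$ is a perceptron with widths $k_l\le h_l$ and parameter $\tau\in\mathbb R^{W_0}$. "Almost every" refers to Lebesgue measure in $\tau$. We call the first $k_l$ units of layer $l$ *true*, and the others *redundant*. Layers $1,\dots,L-1$ are the *lower* layers. Put

$$h=h_{L-1},\qquad W_{\rm low}=\sum_{l<L}h_l(h_{l-1}+1),\qquad W_{\rm pin}=\sum_{l<L}k_l(h_{l-1}+1).$$

Thus $W_{\rm low}$ counts the parameters of the lower layers, and $W_{\rm pin}$ counts those of them that enter true units.

The lower bound needs the following condition.

**(A)** We have $d\ge2$, $L\ge2$, $h\ge3$, $k_l\ge2$ for $l<L$, and $h_L-2\ge k_L\ge1$. If a layer $l<L-1$ has a redundant unit, so does layer $l+1$.

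## 3 Training error and model selection

Let $(x_t,y_t)$, $t\le T$, be independent examples, and let $\mathbf n=(n_t)$ be the noise vector. For any regression model $f$, put $u(\theta)=(f(x_t;\theta)-f_0(x_t))_{t\le T}\in\mathbb R^T$. The maximal log likelihood ratio against the truth is

$$\Lambda_T=\sup_\theta\Big\{\langle \mathbf n,u(\theta)\rangle-\tfrac12|u(\theta)|^2\Big\}.$$

The training error of [1], before averaging over the data, is $-\Lambda_T/T$. The supremum need not be attained.

Given a finite list of models, a criterion selects the one that maximizes

$$\Lambda_T-\gamma(W)\log T. \tag{1}$$

The unknown $f_0$ cancels in this comparison. MDL is the choice $\gamma(W)=W/2$. A criterion is *consistent* if it selects the true model with probability tending to one.

All limits are taken as $T\to\infty$ with the networks fixed. Constants $c,C$ do not depend on $T$.

## 4 Gaussian random fields and the upper bound

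We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field containing $\exp$; such expansions exist by [11]. Networks built from tanh, ReLU or softmax units are tame. So are sets defined from tame ones by logical operations and real quantifiers. Macintyre and Sontag [12] introduced this tool to the study of neural networks. We need two facts.

**(F1)** [13] For a tame set $S\subset\mathbb R^k\times\mathbb R^m$ there is $C$ with the following property. For any $\zeta_1,\dots,\zeta_N\in\mathbb R^m$, the pattern $(1_S(\omega,\zeta_i))_{i\le N}$ takes at most $CN^k$ values as $\omega$ ranges over $\mathbb R^k$. Finitely many sets $S$ can be combined by adding a label to $\zeta$.

**(F2)** [14] Tame sets are Borel. Tame maps and closure do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty tame $S$. A tame subset of $\mathbb R^k$ of dimension less than $k$ is null.

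In this section $f$ is any tame model with $W$ parameters.

### 4.1 Reduction to counting

Let $N\ge T$, $R\ge1$ and $0<\epsilon\le1$. Cut $[-R,R]$ at the levels

$$0,\qquad \pm\frac{\epsilon}{2\sqrt N}\Big(1+\frac{\epsilon}{2R}\Big)^i,\quad i=0,1,\dots \tag{2}$$

There are $K=O\big((R/\epsilon)\log(2NR/\epsilon)\big)$ levels. Suppose that $u,u'\in\mathbb R^T$ have norm at most $R$, and that $u_t,u'_t$ lie in the same interval for every $t$. Then

$$|u_t-u'_t|\le\frac{\epsilon}{2\sqrt N}+\frac{\epsilon|u_t|}{2R},\qquad\text{so}\qquad |u-u'|\le\epsilon .$$

Apply (F1), with $\zeta$ consisting of $x_t$, $f_0(x_t)$ and a level. It shows that $U_R=\{u(\theta):|u(\theta)|\le R\}$ is covered by

$$C(NK)^W \tag{3}$$

sets of diameter $\epsilon$. The constant does not depend on the inputs or on $f_0$.

Given the inputs, $Y(\theta)=\langle\mathbf n,u(\theta)\rangle/|u(\theta)|$ is a Gaussian random field of unit variance. Apply (3) to the multiples of $u(\theta)$ in the unit ball, which form a family with $W+1$ parameters. Dudley's entropy bound and Gaussian concentration [15] give $\sup Y\le\frac12C_0\sqrt{\log T}$ with probability tending to one.

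From now on take

$$T\le N<2T,\qquad R=C_0\sqrt{\log N},\qquad \epsilon=1/\log N .$$

With probability tending to one, every $u=u(\theta)$ satisfies

$$\langle\mathbf n,u\rangle-\tfrac12|u|^2\le\tfrac12|u|\,(R-|u|). \tag{4}$$

So only $U_R$ can make a positive contribution to $\Lambda_T$.

Suppose that $U_R$ is covered by $\mathcal N\ge1$ sets of diameter $O(\epsilon)$, and choose a point of $U_R$ in each. We have $E\exp(\langle\mathbf n,u\rangle-|u|^2/2)=1$ for each fixed $u$. By Markov's inequality, the largest log likelihood ratio among the chosen points is at most $\log\mathcal N+O_p(1)$.

Within one set, $|u|^2$ varies by $O(R\epsilon)=o(1)$. By (3) at all scales and Dudley's bound for increments, the largest variation of $\langle\mathbf n,u\rangle$ within a set has mean $O(\epsilon\sqrt{\log T})=o(1)$. Therefore

$$\Lambda_T\le\log\mathcal N+O_p(1). \tag{5}$$

Together with (3), this gives $\Lambda_T\le W\log T+O_p(\log\log T)$.

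### 4.2 Averaging over the true parameter

Let $f^0(x;\tau)$ be a tame family with $W_0\le W$ parameters. We call it *regular* at $\tau_0$ if two conditions hold.

- It is Lipschitz in $\tau$ near $\tau_0$, uniformly on the support of $q$.
- There are $W_0$ points of the support such that $f^0$ is $C^1$ near each of them and $\tau_0$, and the gradients in $\tau$ at these points are linearly independent.

For a smooth family this says that the Fisher information matrix is nonsingular.

We now gain a factor $N^{-W_0/2}$ in the count. The use of "almost every $\tau$" is in the spirit of Rissanen [3].

For a tuple $e=(e_1,\dots,e_{W_0})$ of inputs, write

$$\Phi_e(\theta)=(f(e_i;\theta))_i,\qquad \Phi^0_e(\tau)=(f^0(e_i;\tau))_i .$$

Around a regular point, the inverse function theorem gives a cube $Q$ and balls $B_i$ with $q(B_i)>0$ that have the following properties, uniformly in $e\in\prod B_i$. The map $\Phi^0_e$ is bi-Lipschitz on $Q$. For $\tau$ in the concentric half cube $Q'$, the image $\Phi_e^0(Q)$ contains a ball of fixed radius about $\Phi^0_e(\tau)$. Countably many cubes $Q'$ cover the regular points, so we fix one.

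Fix an infinite input sequence in which each $B_i$ has positive limiting frequency. This holds almost surely. Let $N$ be the power of two with $N/2<T\le N$.

*Test points.* The set $I_i=\{t\le N/2:x_t\in B_i\}$ has at least $cN$ elements for large $N$. Put $\delta=R\sqrt{2/(cN)}$. If $|u(\theta)|\le R$, then $|u_t(\theta)|>\delta$ for at most half of the indices in $I_i$.

By (F1), as $(\theta,\tau)$ varies there are at most $CN^{W+W_0}$ sets of the form

$$\{t\in I_i:|f(x_t;\theta)-f^0(x_t;\tau)|>\delta\}.$$

A random sample of $k$ indices falls entirely in a given set of density at most $1/2$ with probability at most $2^{-k}$. Hence some $O(\log N)$ indices of $I_i$ are contained in none of the above sets of density at most $1/2$.

Taking products, we obtain a set $Z\subset\prod B_i$ of $O((\log N)^{W_0})$ tuples, independent of $\theta$ and $\tau$. Whenever $|u(\theta)|\le R$, some $e\in Z$ satisfies $|\Phi_e(\theta)-\Phi^0_e(\tau)|\le C\delta$.

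*Removing the regular part.* Define $\sigma_e(\theta)\in Q$ by $\Phi_e^0(\sigma_e(\theta))=\Phi_e(\theta)$, when a solution exists, and put

$$G_e(x;\theta)=f(x;\theta)-f^0(x;\sigma_e(\theta)).$$

These functions are tame jointly in $(e,x,\theta)$, and they do not involve $\tau$. Let $\tau\in Q'$ and $|u(\theta)|\le R$, and choose $e$ as above. For large $N$, $\sigma_e(\theta)$ exists and

$$|\sigma_e(\theta)-\tau|\le C\delta,\qquad \big|(G_e(x_t;\theta))_{t\le T}\big|\le CR. \tag{6}$$

*Counting.* Define the *type* of $(e,\theta)$ to consist of three items:

- the tuple $e\in Z$;
- the positions of $G_e(x_t;\theta)$, $t\le N$, among the levels (2), with $CR$ in place of $R$;
- the cell containing $\sigma_e(\theta)$ in a grid of mesh $\epsilon/\sqrt N$ on $Q$.

For each $e$ this involves $NK+O(\sqrt N/\epsilon)$ tame conditions on $\theta\in\mathbb R^W$. By (F1), there are at most $N^W(\log N)^A$ types, for a constant $A$.

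Consider two pairs of the same type that satisfy (6). Their vectors $G_e$ differ by at most $\epsilon$, and their vectors $(f^0(x_t;\sigma_e))_{t\le T}$ differ by $O(\epsilon)$. So $U_R$ is covered by $\mathcal N_N(\tau)$ sets of diameter $O(\epsilon)$, where $\mathcal N_N(\tau)$ counts the types whose cell is within $C\delta$ of $\tau$.

Each type is counted for a set of $\tau$ of volume $O(\delta^{W_0})$. Hence

$$\int_{Q'}\mathcal N_N(\tau)\,d\tau\le N^{W-W_0/2}(\log N)^{A'} .$$

The set on which $\mathcal N_N(\tau)>N^{W-W_0/2}(\log N)^{A'+2}$ has measure at most $(\log N)^{-2}$. This is summable over powers of two. By the Borel–Cantelli lemma, almost every $\tau$ lies in only finitely many of these sets.

For such $\tau$ we apply (5), conditionally on the inputs. Fubini's theorem and dominated convergence remove the conditioning. This proves the following.

**Theorem 1.** *Let $f$ be a tame model with $W$ parameters.*

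*(i) For any true function, $\Lambda_T\le W\log T+O_p(\log\log T)$.*

*(ii) Let $f^0$ be a tame family with $W_0\le W$ parameters. For almost every $\tau$ at which $f^0$ is regular, the truth $f^0(\cdot\,;\tau)$ gives*

$$\Lambda_T\le\Big(W-\frac{W_0}2\Big)\log T+O_p(\log\log T).$$

The model $f$ need not be continuous, and its weights need not be bounded. Its depth affects only the remainder.

## 5 Level surfaces of a deep perceptron

For the lower bound we must show that the lower weights move a level surface in linearly independent ways. Fefferman [16] proved that a generic deep tanh network is determined by its values, up to symmetries. We need an infinitesimal statement of this kind in which only one level surface is observed. We obtain it from a theorem of Ax [17].

**Ax's theorem.** *Let $z_1,\dots,z_H$ be germs of holomorphic functions that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(z_1,\dots,z_H,e^{z_1},\dots,e^{z_H})$ over $\mathbb C$ is at least $H$ plus the generic rank of their Jacobian matrix.*

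Under (A), let $\mathcal S$ be the linear space of lower parameters in which all weights from redundant units to true units vanish. Its coordinates are the lower part of $\tau$ and the parameters entering redundant units. Put

$$g(x;\eta)=b+\sum_{j\in\text{layer }L-1}a_jo_j(x).$$

We hold $a_1$ fixed. The vector $\eta$ consists of all lower parameters, together with $a_2,\dots,a_h,b$. It has

$$p=W_{\rm low}+h$$

components.

**Lemma 1.** *(i) For almost every $\tau$, a tanh perceptron of any positive widths has nonsingular Fisher information.*

*(ii) Assume (A). For almost every point of $\mathcal S$ and almost every $(x^*,a)$, choose $b$ so that $g(x^*)=0$. Then $\nabla_xg(x^*)\ne0$, and the $p$ functions $\partial g/\partial\eta_i$ are linearly independent on the germ of $\{g=0\}$ at $x^*$.*

*Proof.* We prove (ii) first. Let $H$ be the number of lower units. Adjoin $d$ auxiliary first-layer units, with generic incoming weights and no outgoing weights.

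*Step 1: the functions $z_j$ are rationally independent on the surface, modulo constants.* Fix a nonzero integer vector $\nu$, indexed by the lower and auxiliary units. The gradient $\nabla_x\sum\nu_jz_j(x^*)$ is analytic in the weights and in $x^*$.

It is not identically zero. To see this, take a unit $j$ with $\nu_j\ne0$ in the earliest possible layer. Give weight 1 to a path from the first input coordinate through true units to $j$, and weight 0 to every other edge. Then $z_j$ is the only nonconstant term of the sum. So the gradient is nonzero almost everywhere.

Similarly, two disjoint paths through true units show that the Jacobian of layer $L-1$ with respect to $x$ has rank at least two almost everywhere. For almost every $a$, the vector $\nabla_xg(x^*)$ is therefore nonzero and not parallel to $\nabla_x\sum\nu_jz_j(x^*)$. Then $\sum\nu_jz_j$ is not constant on the surface. There are only countably many $\nu$, so this holds for all of them at once.

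*Step 2: the only algebraic relation on the surface is $g=0$.* Apply Ax's theorem to the $H+d$ functions $2z_j$ on the complexified germ. Their Jacobian has rank $d-1$, because the auxiliary $z_j$ are affine coordinates for $x$. The transcendence degree is thus at least $H+2d-1$.

Each $z_j$ is affine in $x$ and the lower outputs $o$, and $e^{2z_j}=(1+o_j)/(1-o_j)$. Removing the $d$ auxiliary exponentials, we find that $\mathbb C(x,o)$ has transcendence degree at least $H+d-1$.

The polynomials in the $H+d$ variables $(x,o)$ that vanish on the germ therefore form a prime ideal of height at most one. It contains the irreducible polynomial $\ell=b+\sum a_jo_j$. Hence it is generated by $\ell$.

*Step 3: the derivatives are independent as polynomials.* Back-propagation gives $\partial g/\partial z_j=(1-o_j^2)\Gamma_j$. Here $\Gamma_j=a_j$ in layer $L-1$, and below that layer

$$\Gamma_j=\sum_{i\in\text{next layer}}w_{ij}(1-o_i^2)\Gamma_i .$$

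The polynomial $\Gamma_j$ involves only layers after that of $j$. By (A), every unit below layer $L-1$ has a nonzero outgoing weight $w_{ij}$ at almost every point of $\mathcal S$. The coefficient of $o_i^2$ in $\Gamma_j$ is $-w_{ij}\Gamma_i$. Downward induction shows that every $\Gamma_j$ is nonzero.

A linear combination of the derivatives of $g$ has the form

$$P=\sum_j(1-o_j^2)\,\Gamma_jA_j+A_0. \tag{7}$$

Here $A_j$ is affine in the layer preceding $j$, and $A_0$ is affine in layer $L-1$. Suppose that some $A_j$ is nonzero, and take such a $j$ in the earliest layer. The coefficient of $o_j^2$ in $P$ is then $-\Gamma_jA_j\neq0$. So $P$ is the zero polynomial only if all $A_j$ and $A_0$ vanish.

*Step 4: they remain independent modulo $\ell$.* Suppose that $P$ vanishes on the surface. By Step 2, $P=\ell P'$. Regard these as polynomials in the variables of layer $L-1$. The polynomial $P$ has degree at most two and no mixed terms $o_io_j$, and its linear coefficients are constants.

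Let $\sum c_jo_j$ be the linear part of $P'$. The absence of mixed terms gives $c_i/a_i=-c_j/a_j$ for all $i\ne j$. Since $h\ge3$, every $c_j$ vanishes. Comparing linear coefficients now shows that $P'$ is a constant.

Step 3, applied to $P-P'\ell$, gives $A_j=0$ and $A_0=P'\ell$. But $A_0$ has no term in $o_1$, because $a_1$ is held fixed. So $P'=0$, and the combination is trivial.

For (i), take the whole perceptron in place of $g$, and an open set in place of the surface. Step 1 now needs only that $\sum\nu_jz_j$ is nonconstant. In Step 2 the rank is $d$, so the variables $(x,o)$ are algebraically independent. By Step 3 the derivatives in $\tau$ are linearly independent. They are analytic, so they remain independent on the ball where $q$ has positive density. ∎

## 6 Training error of deep perceptrons

Assume (A). We construct a network with large likelihood.

We first note a bound for smooth fields. Suppose that $\alpha(x,\eta)$ is smooth and $V$ is a closed ball. Then

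$$\sup_{\eta\in V}\Big|\sum_tn_t\,\alpha(x_t,\eta)\Big|=O_p(\sqrt T). \tag{8}$$

Indeed, the supremum is bounded by a Sobolev norm in $\eta$, whose mean square is $O(T)$.

*The reference surface.* By Lemma 1 and Fubini's theorem, for almost every $\tau$ there is a point $\eta^*$ as in Lemma 1(ii) whose true units carry the true weights. We can take $x^*$ inside the ball on which the density is bounded below.

Split $\eta=(\eta',\eta'')$, where $\eta''$ consists of the $W_{\rm pin}$ parameters entering true lower units. The other part has $p'=p-W_{\rm pin}$ components.

Let $F(x;\eta)$ be the network with lower parameters given by $\eta$ and with the true last layer. This last layer has zero weights from redundant units. When $\eta''=\eta''^*$, the true units ignore the redundant ones, so

$$F(x;\eta',\eta''^*)=f_0(x)\quad\text{for every }\eta'. \tag{9}$$

By linear independence, there are points $\xi_1,\dots,\xi_p$ on the surface, close to $x^*$, for which $J=(\partial_\eta g(\xi_i;\eta^*))_{i\le p}$ is invertible. After renumbering, the block of $J$ formed by the first $p'$ rows and the columns of $\eta'$ is also invertible.

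Choose a small ball $V$ about $\eta^*$ and a small radius $\rho$. We require, for $\eta\in V$ and $x_i\in B(\xi_i,\rho)$, that the Jacobian of

$$\eta\mapsto(g(x_i;\eta))_{i\le p} \tag{10}$$

be within $1/(2\|J^{-1}\|)$ of $J$, and that $\nabla_xg(x_i;\eta)$ be close to $\nabla_xg(\xi_i;\eta^*)\ne0$. The map (10) is then injective on $V$, with a uniformly Lipschitz inverse. Fix a radius $\rho'$ much smaller than $\rho$ and the radius of $V$.

*Choosing noisy examples.* Divide the sample into $p$ blocks of size $\lfloor T/p\rfloor$, leaving any remainder aside.

For $i\le p'$, let $t_i$ be the example with the largest noise among those of block $i$ that lie in $B(\xi_i,\rho')$. With probability tending to one, there are at least $cT$ candidates. The implicit function theorem gives $\eta^1=(\eta',\eta''^*)$, within $O(\rho')$ of $\eta^*$, such that $g(x_{t_i};\eta^1)=0$ for all $i\le p'$.

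For $i>p'$, the surface $g(\cdot\,;\eta^1)=0$ crosses $B(\xi_i,\rho)$ near its centre. So the strip

$$\{x\in B(\xi_i,\rho):|g(x;\eta^1)|\le T^{-1/2}\}$$

has probability at least $cT^{-1/2}$. Block $i$ is independent of $\eta^1$. With probability tending to one, it has at least $c\sqrt T$ examples in the strip. Let $t_i$ be the one with the largest noise.

The maximum $m$ of $M$ standard normal variables satisfies $m^2/2=\log M-\frac12\log\log M+O_p(1)$. Hence all $n_{t_i}$ are positive with probability tending to one, and

$$\frac12\sum_{i\le p}n_{t_i}^2\ \ge\ \Big(p'+\frac{W_{\rm pin}}2\Big)\log T-O_p(\log\log T). \tag{11}$$

*Steering the surface.* At $\eta^1$, all components of (10) for the chosen inputs are at most $T^{-1/2}$ in absolute value. So there is a unique $\hat\eta\in V$ with $g(x_{t_i};\hat\eta)=0$ for all $i\le p$, and

$$|\hat\eta-\eta^1|=O(T^{-1/2}).$$

Almost surely no other example lies on this surface. Indeed, for each fixed tuple of $p$ indices, the solution in $V$ depends only on those $p$ inputs. Its surface is the zero set of a nonzero analytic function, which is null. Every other input is independent of it and has a density.

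*Forming the bump.* Put $\psi(s)=\tanh(s+1)-\tanh(s-1)$. This function is positive and continuous, and it vanishes at infinity. Choose $v$ with $v\psi(0)>\max_in_{t_i}$, and then choose $s_i$ with $v\psi(s_i)=n_{t_i}$.

For large $\beta$, solve $g(x_{t_i};\eta_\beta)=s_i/\beta$ for $i\le p$. Then $\eta_\beta\to\hat\eta$ as $\beta\to\infty$. The function

$$F(x;\eta_\beta)+v\,\psi\big(\beta\,g(x;\eta_\beta)\big) \tag{12}$$

belongs to the model, since the second term is the output of two redundant units of the last hidden layer.

Put $r_t=F(x_t;\hat\eta)-f_0(x_t)$. As $\beta\to\infty$, the vector $u$ of (12) tends to $r_t+n_t$ at the chosen indices, and to $r_t$ at all the others. Hence

$$\Lambda_T\ge\frac12\sum_{i\le p}n_{t_i}^2+\sum_{t\notin\{t_i\}}n_tr_t-\frac12\sum_tr_t^2 .$$

By (9), $r_t=\langle\hat\eta''-\eta''^*,\alpha(x_t,\hat\eta)\rangle$ for a smooth vector function $\alpha$, and $|\hat\eta''-\eta''^*|=O(T^{-1/2})$. So $\sum r_t^2=O(1)$, and $\sum_tn_tr_t=O_p(1)$ by (8). The $p$ omitted terms of the latter sum are $o_p(1)$.

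Now (11) gives the lower bound below. The upper bound follows from Theorem 1 and Lemma 1(i).

**Theorem 2.** *For tanh perceptrons satisfying (A), and almost every true network,*

$$\Big(W_{\rm low}-\frac{W_{\rm pin}}2+h\Big)\log T-O_p(\log\log T)\ \le\ \Lambda_T\ \le\ \Big(W-\frac{W_0}2\Big)\log T+O_p(\log\log T).$$

**Corollary 1.** *Assume (A), and suppose that the model is the true architecture with two more units in its last hidden layer. For almost every true network,*

$$\frac{W_{\rm low}}2+h-o_p(1)\ \le\ \frac{\Lambda_T}{\log T}\ \le\ \frac{W_0}2+2h+4+o_p(1).$$

Here $W_{\rm pin}=W_{\rm low}$ and $W=W_0+2h+4$. For example, take 784 inputs and true hidden widths 100 and 10. The two spare units add 204 parameters, for which MDL charges $102\log T$. They gain between $39350\log T$ and $39965\log T$ asymptotically.

The coefficient in Theorem 1 is asymptotically sharp for every ratio $W_0/W$. Fix $\kappa\in[0,1]$ and take $d=h_1=\dots=h_L=h$. Put $k_l=h$ for $l\le\min(\kappa L,L-1)$, and $k_l=2$ otherwise. As $h,L\to\infty$ we have $W_0/W\to\kappa$, and both coefficients in Theorem 2 equal $(1-\kappa/2+o(1))W$.

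## 7 Selection of the number of hidden units

To compare candidates, we must also know $\Lambda_T$ for models that are not too large. Since the weights are unbounded, we have to exclude approximations of the truth by diverging weights.

**Lemma 2.** *Let $f^0$ be a tame family with $W_0$ parameters. The following hold for almost every regular $\tau$.*

*(i) For a tame model with $W<W_0$, we have $\Lambda_T\le-cT$ with probability tending to one.*

*(ii) If $f^0$ is smooth and the model is $f^0$ itself, then $\Lambda_T=O_p(1)$.*

*Proof.* Use $Q$, $B_i$, $\Phi_e$ and $\Phi_e^0$ from Section 4.2. In case (i), let $E_e$ be the closure of $\Phi_e(\mathbb R^W)$. In case (ii), let $E_e$ consist of the critical values of $\Phi_e$ and the finite limits of $\Phi_e(\theta_k)$ with $|\theta_k|\to\infty$.

The set $E_e$ is null in $\mathbb R^{W_0}$. In case (i) this follows from (F2). In case (ii), use Sard's theorem for the critical values. The limits lie in a projection of the frontier of

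$$\big\{\big(\theta/(1+|\theta|),\ \Phi_e(\theta)\big):\theta\in\mathbb R^{W_0}\big\},$$

and this frontier has dimension less than $W_0$ by (F2).

The condition $\Phi_e^0(\tau)\in E_e$ is tame in $(e,\tau)$, and $\Phi^0_e$ is bi-Lipschitz on $Q$. By Fubini's theorem, almost every $\tau\in Q$ satisfies $\Phi^0_e(\tau)\notin E_e$ for $q^{\otimes W_0}$-almost every $e\in\prod B_i$. Fix such a $\tau$.

Suppose that $f(\cdot\,;\theta_k)\to f_0$ in $q$-probability. A subsequence converges almost everywhere. So there is a tuple $e$ of support points along which $\Phi_e(\theta_k)\to\Phi^0_e(\tau)\notin E_e$. In case (i) this is impossible.

In case (ii), the subsequence must be bounded. Each of its limit points represents $f_0$ and has nonsingular Fisher information. The set $\Theta_0$ of parameters representing $f_0$ is therefore compact and discrete, hence finite.

It follows that, for some $s>0$,

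$$q\{x:|f(x;\theta)-f_0(x)|>s\}\ge s .$$

This holds for all $\theta$ in case (i), and for all $\theta$ outside any given neighbourhood of $\Theta_0$ in case (ii). By (F1), these sets of inputs form a Vapnik–Chervonenkis class. The uniform law of large numbers [15] gives $|u(\theta)|^2\ge s^3T/2$ for all such $\theta$, with probability tending to one. By (4), their log likelihood ratios are at most $-cT$. This proves (i).

In a small neighbourhood of $\theta^*\in\Theta_0$, the nonsingular Fisher matrix gives $|u(\theta)|^2\ge cT|\theta-\theta^*|^2$ with probability tending to one. Also, (8) gives $\langle\mathbf n,u(\theta)\rangle\le|\theta-\theta^*|\,O_p(\sqrt T)$ uniformly. Maximizing over $|\theta-\theta^*|$ proves (ii). ∎

We can now evaluate the criterion (1).

*Too small a penalty.* In the situation of Corollary 1, the true architecture has $\Lambda_T=O_p(1)$ by Lemmas 1(i) and 2(ii). The architecture with two more units beats it, with probability tending to one, whenever

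$$\gamma(W_0+2h+4)-\gamma(W_0)<\frac{W_{\rm low}}2+h. \tag{13}$$

For MDL the left side is $h+2$, while $W_{\rm low}\ge9$ under (A). So (13) always holds. For $A$ times the MDL penalty, it holds as soon as $W_{\rm low}>2A(h+2)$.

*The necessary growth.* Take $d=2$, with $M$ lower layers of width 3 and one true unit in the last hidden layer. Then $W_{\rm low}=12M-3$ and $W_0=12M+3$. Consistency requires

$$\gamma(12M+13)-\gamma(12M+3)\ge6M .$$

If $\gamma$ is nondecreasing, summing over $M$ gives $\gamma(12M+3)\ge\gamma(15)+3M(M-1)$.

*A sufficient penalty.* Let $\gamma(W)=W^2/4+W$. For integers $W>W_0$,

$$\gamma(W)-\gamma(W_0)=(W-W_0)\Big(1+\frac{W+W_0}4\Big)>W-\frac{W_0}2 .$$

The true model has $\Lambda_T\ge0$. By Theorem 1 it beats every larger model, and by Lemma 2(i) it beats every smaller one. We have proved the following.

**Theorem 3.** *Consider the criterion (1), with unbounded weights.*

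*(i) Suppose that the list contains the true tanh architecture and the one with two more units in the last hidden layer, and that this pair satisfies (A). For almost every true network, MDL selects the true architecture with probability tending to zero. The same holds for $A$ times the MDL penalty if $W_{\rm low}>2A(h+2)$.*

*(ii) Let $\gamma$ be nondecreasing. If the criterion is consistent, at almost every true network, for every pair as in (i), then*

$$\liminf_{W\to\infty}\frac{\gamma(W)}{W^2}\ge\frac1{48}.$$

*(iii) The choice $\gamma(W)=W^2/4+W$ is consistent for every finite list of tame models with distinct numbers of parameters, at almost every regular parameter of each model. For tanh perceptrons this means almost every true network.*

## 8 Conclusions and discussions

We have bounded the training error of maximum likelihood at singularities of deep perceptrons with unbounded weights. In the lower bound, a lower weight that the data leave free contributes $\log T$, and one that they fix to accuracy $T^{-1/2}$ contributes $\frac12\log T$. The general upper bound has the same form. The gain from two spare units can therefore be proportional to the size of the whole network. This is why a logarithmic penalty that depends only on $W$ and serves all architectures must be quadratic in $W$.

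The networks (12) also differ from the simple models of [1], where the two errors of the mle are equal and opposite. Their generalization error is $O(1/T)$ for large $\beta$, because the bump shrinks to a null set, while their training error is of order $-\log T/T$. We do not claim that they maximize the likelihood, and we have not evaluated the generalization error of the mle itself.

Our results do not give the exact coefficient of $\log T$ for a fixed architecture. In Corollary 1, the gap between the bounds is of the order of the number of parameters in the last hidden layer. When a fraction $\kappa\in(0,1)$ of every layer of a large deep network is true, the bounds are about $(1-\kappa/2)W$ and $(1-\kappa^2/2)W$. Closing these gaps remains open, as do the case of a single spare unit and the best constant in Theorem 3.
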